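# A logarithmic hierarchy of group interactions in two-dimensional social dilemmas under weak selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether group interactions change the large-scale behavior of social dilemmas has mostly been debated in mean field. We answer the question for two-strategy, finite-range imitation dynamics on two-dimensional lattices, as the selection intensity $w$ tends to zero. Coarse-graining decomposes the selective drift into Gegenbauer modes and damps the mode of degree $k$ by $(\log 1/w)^{-k(k-1)/2}$. We prove this to all orders, and derive the reaction–diffusion limits on time scales $1/w$ times a power of $\log 1/w$. On these scales, games of at most $n$ players give exactly the polynomial reaction terms of degree at most $n+1$ that vanish at $0$ and $1$. Generic payoffs give the Fisher equation for every $n$. When the limiting potential has a unique maximizer, it determines the long-time density. For the three-player Prisoner's Dilemma of Civilini et al. on the triangular lattice, the explosive transition survives in a window of width $(\log 1/w)^{-5}$. There the limiting density of cooperators jumps from $0$ to $(5-\sqrt5)/4$, for independent initial strategies of any density in $(0,1)$. No memoryless pairwise game has such a limit on these time scales.

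**Keywords:** higher-order interactions, evolutionary game theory, voter model perturbations, renormalization, absorbing phase transitions

## 1 Introduction

Adding three-player games to a Prisoner's Dilemma can make cooperation appear abruptly, provided a critical mass of cooperators is present [1]. Villegas and Meloni [2] traced this effect to the coefficients of a Landau expansion and reproduced those coefficients with a pairwise dynamics that has memory. They concluded that the size of the groups, or arity, does not label the collective behavior (see also [3,4]). Their treatment of the tricritical and first-order regimes is mean-field. On a lattice, correlations renormalize the coefficients, and two questions remain. Which part of a multiplayer game survives coarse-graining in the plane? Does the explosive transition survive with it?

Under weak selection an imitation dynamics is a perturbation of the voter model. In dimensions three and higher, Cox, Durrett and Perkins [5] obtained a reaction–diffusion limit by averaging the drift over the stationary states of the voter model, and Durrett [6] applied it to games. In the plane there are no nontrivial stationary states to average over. Cox, Merle and Perkins [7–9] proved planar low-density limits and coexistence theorems, with drifts that arise at the orders $(\log t)^{-1}$ and $(\log t)^{-3}$. The explosive transition turns out to appear at order $(\log t)^{-6}$, after both have cancelled. Reaching it requires an expansion whose error cancels along with its leading terms.

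We prove such an expansion and draw its consequences. First, every local drift decomposes into eigenpolynomials of the Wright–Fisher operator, each with its own logarithmic exponent. Second, the density obeys a reaction–diffusion equation built from these polynomials, and a Maxwell rule selects the long-time state when the potential has a unique maximizer. Third, each additional player adds exactly one mode to the set of weak-selection limits, and this mode is visible only in a logarithmically thin window of payoffs. Fourth, we compute the window for the three-player game on the triangular lattice. It contains a continuous line, a tricritical point and a first-order line.

The Wright–Fisher diffusion entered the planar voter model through the diffusive clustering theorem of Cox and Griffeath [10], which is the intuition behind our expansion. The exponents $k(k-1)/2$ are those of non-colliding random walks [8,11].

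## 2 Lattice games and their scaling theory

### 2.1 Model

Each site of $\mathbb Z^2$ holds a cooperator, $\eta(x)=1$, or a defector, $\eta(x)=0$. Let $p$ be a symmetric, irreducible, finitely supported probability kernel with $p(0)=0$. We write $p_t$ for the law at time $t$ of the rate-one walk, $p_t\eta$ for the convolution, and $\mathcal D=\frac12\sum_e p(e)(e\cdot\nabla)^2$. The triangular lattice corresponds to $p$ uniform on $\pm(1,0),\pm(0,1),\pm(1,-1)$. Distances are in the maximum norm, and $B_r$ is the box of radius $r$ about the origin.

The player at $x$ copies the player at $x+e$ at rate
$$p(e)\big[1+w\,\psi_e(\eta(x+\cdot))\big].\tag{1}$$
The functions $\psi_e$ may vary with $w$. They are uniformly bounded and depend only on the sites of a fixed finite set $\Lambda$, which contains $0$ and the support of $p$. No monotonicity is assumed. The *drift* is
$$d(\eta)=\sum_e p(e)\,[\eta(e)-\eta(0)]\,\psi_e(\eta).$$
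At $w=0$ the process is the voter model, whose semigroup we denote by $P_t$. Limits $w\to0$ may be taken along sequences, and
$$L=\log(1/w).$$

A *game of arity at most $n$* is specified by finitely many sets $A\subset\mathbb Z^2$ with $2\le|A|\le n$. Every translate of $A$ hosts the same game, in which a player's payoff depends on its own strategy and on the number of cooperating co-players. The sets are fixed. The payoffs are bounded and may vary with $w$. If $\pi_x$ is the total payoff of $x$, the Fermi rule gives the copying rate $2p(e)/(1+e^{-w(\pi_{x+e}-\pi_x)})$, where the factor $2$ fixes the unit of time. This is (1) with
$$\psi_e=w^{-1}\tanh\!\big[\tfrac w2(\pi_e-\pi_0)\big]=\tfrac12(\pi_e-\pi_0)+O(w^2).\tag{2}$$

### 2.2 Renormalized drift

For $k\ge2$ put
$$\lambda_k=\binom k2,\qquad \Phi_k(u)=\lambda_k^{-1}\,u(1-u)\,C^{(3/2)}_{k-2}(2u-1),$$
where $C^{(3/2)}_j$ is the Gegenbauer polynomial. Thus
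$$\Phi_2=u(1-u),\qquad \Phi_3=u(1-u)(2u-1),\qquad \Phi_4=u(1-u)\,[1-5u(1-u)].$$
These are the eigenfunctions of the Wright–Fisher operator $\mathcal A=\frac12u(1-u)\partial_u^2$, with $\mathcal A\Phi_k=-\lambda_k\Phi_k$ [12]. They satisfy $\Phi_k(1-u)=(-1)^k\Phi_k(u)$.

Let $\mathcal V$ be the space of functions of finitely many sites that vanish on both constant configurations. The degree of such a function is its degree as a multilinear polynomial in $\eta$.

**Theorem 1 (expansion to all orders).** *There are linear functionals $\Theta_2,\Theta_3,\dots$ on $\mathcal V$, with $\Theta_k(d)=0$ for $k>\deg d$, that have the following property. For every finite $\Lambda$ there are $C,\alpha>0$ and $\varepsilon_t\to0$ such that*
$$\Big|P_td(\eta)-\sum_k\frac{\Theta_k(d)}{(\log t)^{\lambda_k}}\,\Phi_k\big(p_t\eta(0)\big)\Big|\le\varepsilon_t\sum_k\frac{|\Theta_k(d)|}{(\log t)^{\lambda_k}}+Ct^{-\alpha}\|d\|_\infty\tag{3}$$
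*for all $t\ge2$, all configurations $\eta$, and all $d\in\mathcal V$ that depend only on $\Lambda$.*

Up to a power of $t$, the error attached to each mode is proportional to the coefficient of that mode. Tuning the single number $\Theta_k(d)$ to zero therefore removes mode $k$ together with all of its logarithmic corrections. The proof is in the Supplementary Material, Section S1.

### 2.3 Macroscopic equation

Choose a time scale $N=N(w)$ and assume that, for some fixed $\kappa\ge1$ and real numbers $\gamma_k$,
$$1\le wN\le L^{\kappa},\qquad wN\,\Theta_k(d)\,L^{-\lambda_k}\to\gamma_k\quad\text{for every }k.\tag{H}$$
Define
$$f=\sum_k\gamma_k\Phi_k,\qquad F(u)=\int_0^uf.$$
Whenever $\max_k|\Theta_k(d)|$ is at least a fixed negative power of $L$, the choice $wN\max_k|\Theta_k(d)|L^{-\lambda_k}=1$ gives (H) along subsequences, with $f\not\equiv0$.

The *local density* is $\rho_t=p_\tau\eta_t$, where $\tau=NL^{-40\kappa}$. It averages over distances much smaller than $\sqrt N$.

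**Theorem 2 (scaling limit).** *Assume (H), and fix $\varepsilon>0$ and $J>1$. Given $\eta_0$, let $u$ be the bounded solution of*
$$\partial_tu=\mathcal Du+f(u),\qquad u(0,y)=\rho_0(\lfloor\sqrt N\,y\rfloor).\tag{4}$$
*For all small $w$, uniformly in $\eta_0$ and $t\in[1/J,J]$,*
$$\mathbb P\Big(|\rho_{Nt}(x)-u(t,x/\sqrt N)|>\varepsilon\ \text{ for some }|x|\le L^J\sqrt N\Big)\le e^{-L^{1/5}}.$$

### 2.4 Selection of the phase

We say that a strategy *takes over* if, almost surely, each site eventually holds it forever. In the next theorem $t\to\infty$ at fixed $w$.

**Theorem 3 (Maxwell rule).** *Assume (H), and suppose that $F$ has a unique maximizer $u^*$ in $[0,1]$. Let the initial strategies be independent, with any common density in $(0,1)$.*

*(a) For every $\varepsilon>0$ and all small $w$,*
$$\limsup_{t\to\infty}\mathbb P\big(|\rho_t(0)-u^*|>\varepsilon\big)\le\varepsilon .$$

*(b) If $u^*\in\{0,1\}$ and $f'(u^*)<0$, then strategy $u^*$ takes over for all small $w$.*

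*How small $w$ must be does not depend on the initial density.*

Since $\mathbb P(\eta_t(0)=1)=\mathbb E\rho_t(0)$, we call $u^*$ the *limiting density*. Selection by the integral of the reaction term goes back, for particle systems, to Durrett and Neuhauser [13]. Theorems 2 and 3 are proved in Sections S2 and S3.

## 3 What pairwise games can reproduce

**Theorem 4 (arity).** *Let $n\ge2$.*

*(a) The reaction terms that arise under (H) from games of arity at most $n$ are exactly the polynomials of degree at most $n+1$ that vanish at $0$ and $1$.*

*(b) If the payoffs do not depend on $w$, then $f$ is a multiple of a single $\Phi_k$. Outside one hyperplane of payoffs, it is a multiple of $u(1-u)$.*

*(c) For a pairwise game satisfying (H) with $f\not\equiv0$, the points $0$ and $u_1\in(0,1)$ cannot both maximize $F$.*

Part (b) makes the claim of [2] precise in this regime: a generic game of any arity has the limit of a pairwise game. Part (a) shows where the claim stops, since the sets of limits increase strictly with $n$. By (H), mode $k$ can be seen only if
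$$\Theta_j(d)/\Theta_k(d)=O(L^{\lambda_j-\lambda_k})\qquad\text{for all }j<k.$$
By part (c), a Maxwell transition from full defection to a mixed state needs at least three players. The proof is in Section S4.

## 4 Phase diagram on the triangular lattice

We use the payoffs of [1,2]. On an edge, a cooperator receives $S$ or $1$ and a defector receives $0$ or $T$, according as the partner defects or cooperates. On an elementary triangle with zero, one or two cooperating co-players, a cooperator receives $S,G,1$ and a defector receives $0,W,T$. The payoff $\pi_x$ is $1-\delta$ times the average over the six edges at $x$, plus $\delta$ times the average over the six triangles. Set
$$a=2(G-W),\qquad b=T-S-1,\qquad c=a+b.$$

**Proposition 5.** *There are lattice constants $h_2,h_3,h_4>0$ and $q\in[1/5,1]$ such that, up to $O(w^2)$,*
$$\Theta_2(d)=\tfrac12h_2\,(qc\delta-b),\qquad\Theta_3(d)=\tfrac12h_3\,(1-S-T),\qquad\Theta_4(d)=-\tfrac15h_4\,c\delta,$$
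*and $\Theta_k(d)=0$ for $k\ge5$.*

Formally setting $h_k=1$ and $q=2/5$ turns $\sum_k\Theta_k\Phi_k$ into the mean-field drift of [2].

**Theorem 6 (three-player window).** *Let the payoffs be bounded, let $c\delta$ stay above a positive constant, and suppose that*
$$\frac{h_2(qc\delta-b)}{2h_4c\delta}\,L^5\to X,\qquad\frac{h_3(1-S-T)}{2h_4c\delta}\,L^3\to Y,\qquad X,Y\in\mathbb R .$$
*Then (H) holds with $wN=L^6/(h_4c\delta)$ and*
$$f(u)=u(1-u)\big[X-\tfrac15+Y(2u-1)+u(1-u)\big].\tag{5}$$
*Take initial states as in Theorem 3. There is a threshold $X_c(Y)$ such that defectors take over for small $w$ if $X<X_c(Y)$, and the limiting density $u^*$ is positive if $X>X_c(Y)$. Moreover:*

*(i) If $Y\le-\frac12$, then $X_c=Y+\frac15$, and $u^*\to0$ as $X\downarrow X_c$.*

*(ii) If $-\frac12<Y<\frac15$, then $u^*$ jumps at $X_c$ from $0$ to a value in $(0,1)$.*

*(iii) If $Y\ge\frac15$, then $X_c=0$, and cooperators take over for small $w$ when $X>0$.*

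The tricritical point is $(X,Y)=(-\frac3{10},-\frac12)$. The payoffs for which the explosive transition was reported in [1] satisfy $S+T=1$, so they lie exactly on the line $Y=0$.

**Corollary 7 (the explosive transition).** *Let $T=1.1$, $S=-0.1$ and $a=1$, and put*
$$\delta_*=\frac1{6q}\in\Big[\frac16,\frac56\Big],\qquad X=\frac{3h_2q^2}{h_4}\,(\delta-\delta_*)\,L^5,\qquad X_c=\frac{33-15\sqrt5}{40}.$$
*For every $\varepsilon>0$ there is $w_0>0$ such that the following holds for all $w<w_0$, all $\delta\in[0,1]$, and independent initial strategies of any density in $(0,1)$.*

*(i) If $X\le X_c-\varepsilon$, defectors take over.*

*(ii) If $X\ge X_c+\varepsilon$, then for all large $t$ the density of cooperators is within $\varepsilon$ of*
$$\min\Big\{1,\ \tfrac12\big(1+\sqrt{4X+1/5}\big)\Big\}.$$
*This expression equals $(5-\sqrt5)/4$ at $X_c$.*

*(iii) If $X\ge\frac15+\varepsilon$, cooperators take over.*

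The results of this section are proved in Section S4.

## 5 Discussion

In the plane and under weak selection, group interactions are marginally irrelevant. The mode that $n$ players add is damped by $L^{-n(n+1)/2}$, and it decides the outcome only where all lower modes nearly cancel. The explosive transition of [1] occurs at such a place. The cubic mode vanishes for those payoffs, and varying $\delta$ takes the quadratic mode through zero.

Two features of the mean-field picture do not carry over to the infinite lattice. There is no critical mass, because a random initial state contains rare large seeds that spread. Also, full cooperation is unstable in mean field for $T>1$, yet it takes over in Corollary 7 for every fixed $\delta>\delta_*$ and small $w$.

The jump is a property of the limit $w\to0$. We prove that it occurs within a range of $\delta$ of width $o(L^{-5})$. We do not prove a discontinuity at fixed $w$, and we say nothing about directed-percolation exponents. The constants $h_k$ and $q$ are defined by limits and are not evaluated. Finally, Theorem 4 concerns memoryless games, so it is compatible with the pairwise construction of [2]. It shows that, in this regime, pairwise payoffs cannot replace the memory used there.

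---

# Supplementary Material

Constants $C$ may change from line to line.

## S1 Renormalization of the drift

### S1.1 Random walks and duality

We use the local central limit theorem and the standard estimates [14]
$$p_t(y)\le \frac{C}{1+t+|y|^2},\qquad p_{2t}(0)=\frac{c_0}{t}+O(t^{-2}),\quad c_0>0.$$
In particular $\mathcal G(t):=\int_0^tp_{2r}(0)\,dr=c_0\log t+O(1)$.

Two walks whose starting points differ by $y$ meet by time $s$ with probability at most $\int_0^{2s}p_{2r}(y)\,dr/\mathcal G(s)$. For fixed $M$ and $t\ge2$, this gives
$$\mathbb P(\text{they meet by time }Mt)\le\frac{C_M}{\log t}\Big(1+\log_+\frac{\sqrt t}{1+|y|}\Big).\tag{S1}$$

The number $n_e$ of jumps equal to $e$ made by a walk $Z$ up to time $s$ is Poisson with mean $p(e)s$. Hence $\mathbb E\varphi(Z_s+e)=\mathbb E[\varphi(Z_s)\,n_e]/(p(e)s)$, and by Cauchy–Schwarz
$$|\mathbb E\varphi(Z_s+e)-\mathbb E\varphi(Z_s)|\le Cs^{-1/2}\|\varphi(Z_s)\|_2\qquad\text{if }p(e)>0.\tag{S2}$$

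Fix $n$, and let $E$ be the disjoint union of the sets $(\mathbb Z^2)^k$, $1\le k\le n$. For a finite signed measure $\mu$ on $E$, define
$$\mu[\eta]=\sum_{\mathbf x}\mu(\mathbf x)\prod_i\eta(x_i),\qquad\langle\mu\rangle(u)=\sum_k\mu\big((\mathbb Z^2)^k\big)\,u^k.$$
For a polynomial $g=\sum_{k=1}^na_ku^k$, put $|g|=\sum_k|a_k|$ and $\Gamma_tg=\sum_ka_k\,p_t^{\otimes k}$. Then $\langle\Gamma_tg\rangle=g$ and $(\Gamma_tg)[\eta]=g(p_t\eta(0))$.

Let $\mathsf I_s$ be the semigroup of independent walks on $E$. Let $\mathsf K_s$ be the semigroup of coalescing walks, obtained by erasing the higher label whenever two unerased walks occupy the same site. Voter duality reads
$$P_s(\mu[\cdot])=(\mu\mathsf K_s)[\cdot].$$

We measure $\mu$ at scale $t$ by the norm $\|\mu\|_t=\sum_{\mathbf x}|\mu(\mathbf x)|\,U_t(\mathbf x)$, where
$$U_t(\mathbf x)=\Big(1+\frac{|\mathbf x|}{\sqrt t}\Big)H_t(\mathbf x),\qquad H_t(\mathbf x)=1+\sum_{i<j}\log_+\frac{\sqrt t}{1+|x_i-x_j|}.$$
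Erasing coordinates does not increase $U_t$. Since $\sup p_s\le C/s$, independent walks $\mathbf Z$ started from $\mathbf x$ satisfy
$$\|U_t(\mathbf Z_s)\|_4\le C\big(1+|\mathbf x|/\sqrt t\big),\qquad t/2\le s\le t.\tag{S3}$$
In particular $\|\Gamma_tg\|_t\le C|g|$. Also $|\langle\mu\rangle|\le\|\mu\|_t$.

### S1.2 One renormalization step

**Lemma S1.** *Let $t$ be large, $2t\le t'\le Mt$, $s=t'-t$ and $\mathsf R=\mathsf K_s-\mathsf I_s$.*

*(i) If $\langle\nu\rangle=0$, then $\|\nu\mathsf I_s\|_{t'}\le C\sqrt{t/t'}\,\|\nu\|_t$, with $C$ independent of $M$.*

*(ii) $\|\mu\mathsf R\|_{t'}\le C_M(\log t)^{-3/4}\|\mu\|_t$.*

*(iii) $\Big|\langle(\Gamma_tg)\mathsf R\rangle-\dfrac{\log(t'/t)}{\log t}\,\mathcal Ag\Big|\le C_M(\log t)^{-3/2}|g|$.*

*Proof.* (i) Let $\mathbf 0$ be the zero tuple of the same length as $\mathbf x$. Since $\langle\nu\rangle=0$,
$$\nu\mathsf I_s=\sum_{\mathbf x}\nu(\mathbf x)\,\big[\mathsf I_s(\mathbf x,\cdot)-\mathsf I_s(\mathbf 0,\cdot)\big].$$
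The bracket has $\|\cdot\|_{t'}$-norm at most $C|\mathbf x|/\sqrt{t'}$. For $|\mathbf x|\ge\sqrt{t'}$ this follows from (S3). Otherwise join $\mathbf 0$ to $\mathbf x$ by at most $C|\mathbf x|$ single jumps, and apply (S2) and (S3) to test functions $|\varphi|\le U_{t'}$. Finally, $|\mathbf x|/\sqrt{t'}\le\sqrt{t/t'}\,U_t(\mathbf x)$.

(ii) The two systems agree unless two walks meet. Hölder's inequality, (S3) and (S1) give
$$\|\mathsf R(\mathbf x,\cdot)\|_{t'}\le2\,\mathbb E\big[U_{t'}(\mathbf Z_s);\text{ two walks meet}\big]\le C_M\Big(1+\frac{|\mathbf x|}{\sqrt t}\Big)\Big(\frac{H_t(\mathbf x)}{\log t}\Big)^{3/4}.$$

(iii) It suffices to treat $g=u^k$. Start $k$ independent walks at the origin at time $0$. Let $\sigma_{ij}$ be the first time from $t$ on at which walks $i$ and $j$ coincide, and let $\theta=\mathbb P(\sigma_{12}\le t')$. Computing the expected time that two walks spend together gives
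$$\mathcal G(t')-\mathcal G(t)\le\theta\,\mathcal G(t'),\qquad\theta\,\mathcal G(t/\log t)\le\mathcal G(t'+t/\log t)-\mathcal G(t).$$
Hence $\theta=\log(t'/t)/\log t+O(\log\log t/\log^2t)$.

Consider another pair $\{i,j\}$, with $j\notin\{1,2\}$. Given all the other walks, walk $j$ has law $p_{\sigma_{12}}\le C/t$ at time $\sigma_{12}$. So the logarithmic factor in (S1) has bounded conditional mean, and the strong Markov property gives
$$\mathbb P(\sigma_{12}\le\sigma_{ij}\le t')\le C_M\,\theta/\log t.$$
Thus two distinct pairs meet with probability $O(\log^{-2}t)$. If exactly one pair meets, exactly one walk is erased. Therefore
$$\langle(\Gamma_tu^k)\mathsf R\rangle=\theta\lambda_k(u^{k-1}-u^k)+O(\log^{-2}t),$$
and $\lambda_k(u^{k-1}-u^k)=\mathcal Au^k$. ∎

Fix $M$ so that the factor in (i) is at most $1/4$ when $t'=Mt$, and let $t_j=M^j$. For finitely supported $\mu$, set
$$\mu_j=\mu\mathsf K_{t_j},\qquad g_j=\langle\mu_j\rangle,\qquad\nu_j=\mu_j-\Gamma_{t_j}g_j,\qquad z_j=\|\nu_j\|_{t_j}.$$
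Since $(\Gamma_tg)\mathsf I_s=\Gamma_{t+s}g$, we have
$$g_{j+1}=g_j+\langle\mu_j\mathsf R\rangle,\qquad\nu_{j+1}=\nu_j\mathsf I_s+\mu_j\mathsf R-\Gamma_{t_{j+1}}\langle\mu_j\mathsf R\rangle.$$
Lemma S1 now gives, for large $j$,
$$\big|g_{j+1}-g_j-j^{-1}\mathcal Ag_j\big|\le Cj^{-3/2}|g_j|+Cj^{-3/4}z_j,\qquad z_{j+1}\le\tfrac12z_j+Cj^{-3/4}|g_j|.\tag{S4}$$

### S1.3 Solving the recursion

The next lemma is a discrete relative of Levinson's theorem [15].

**Lemma S2.** *Suppose that (S4) holds in a finite-dimensional space with a basis of eigenvectors $\Phi_k$ of $\mathcal A$, whose eigenvalues $-\lambda_k$ are distinct integers. Then one of the following holds:*

- *$|g_j|+z_j=O((3/4)^j)$;*
- *$j^{\lambda_k}g_j\to\theta\Phi_k$ and $j^{\lambda_k}z_j\to0$, for some $k$ and some $\theta\neq0$.*

*Proof.* If $z_j\ge|g_j|$ for all large $j$, the second inequality of (S4) gives the first alternative.

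Otherwise $r_j=z_j/|g_j|<1$ for arbitrarily large $j$. For large $j$ with $r_j\le1$, (S4) gives $|g_{j+1}|\ge(1-Cj^{-3/4})|g_j|$, and hence $r_{j+1}\le\frac23r_j+Cj^{-3/4}\le1$. By induction $r_j=O(j^{-3/4})$, so
$$g_{j+1}=g_j+j^{-1}\mathcal Ag_j+O(j^{-3/2}|g_j|).$$
It follows that $|g_j|$ lies between two powers of $j$. Hence $\beta_*=\sup\{\beta:|g_j|=O(j^{-\beta})\}$ is finite. Choose $\beta\in(\beta_*-\frac14,\beta_*)$ with $\beta+\frac12\notin\mathbb Z$.

Write $g_j=\sum_ka_{k,j}\Phi_k$. For a large $j_0$, let $b_{k,j}=\prod_{j_0\le i<j}(1-\lambda_k/i)$, which is asymptotic to a positive multiple of $j^{-\lambda_k}$. The increments of $a_{k,j}/b_{k,j}$ are $O(j^{\lambda_k-\beta-3/2})$. Summing them gives
$$a_{k,j}=\theta_kb_{k,j}+O(j^{-\beta-1/2}),$$
where $\theta_k=0$ if $\lambda_k>\beta+\frac12$. Since $\beta+\frac12>\beta_*$, some $\theta_k$ is nonzero. The one with the smallest $\lambda_k$ gives the second alternative. ∎

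For $|A|=n\ge2$, let $\Pi_t(A)$ be the probability that no two walks started from $A$ meet by time $t$. The limit below is Proposition 1.3 of [8] when $p$ has scalar covariance. We include a proof for general $p$.

**Lemma S3.** *The limit $h(A)=\lim_{t\to\infty}(\log t)^{\lambda_n}\Pi_t(A)$ exists in $(0,\infty)$. With the convention that $h=0$ when two of the $n$ points coincide,*
$$\sum_{x\in A}\sum_ep(e)\,\big[h(A\text{ with }x\text{ moved to }x+e)-h(A)\big]=0.\tag{S5}$$

*Proof.* No mass enters the component $(\mathbb Z^2)^n$ of $E$ from the others. The restrictions of the measures to this component therefore satisfy (S4) in dimension one, with $\mathcal A=-\lambda_n$ and $g_j=\Pi_{t_j}(A)$. We must exclude the first alternative of Lemma S2.

Call the walks *spread* at time $t_j$ if all their mutual distances exceed $\varepsilon\sqrt{t_j}$. At any fixed $t_j$ they are spread, and have not met, with positive probability. From a spread position, they avoid each other until $t_{j+1}$ and are spread again with probability at least $1-C_\varepsilon/j-C\varepsilon^2$. This exceeds $0.9$ for small $\varepsilon$ and large $j$, which excludes decay like $(3/4)^j$. So the limit exists along $t_j$, and by monotonicity along all $t$.

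For (S5), integrate the backward equation for $\Pi$ over $[t,t+1]$, multiply by $(\log t)^{\lambda_n}$, and let $t\to\infty$. ∎

### S1.4 Proof of Theorem 1

Write $d\in\mathcal V$ as $\sum_{A\ne\emptyset}\hat d(A)\prod_{x\in A}\eta(x)$. Listing each $A$ in lexicographic order gives a measure $\mu^d$, linear in $d$, with $d=\mu^d[\cdot]$. Its total mass is zero. So if $\deg d\le n$, each $g_j$ lies in the span of $\Phi_2,\dots,\Phi_n$.

Apply Lemma S2. For $t\in[t_{j+1},t_{j+2}]$, parts (i) and (ii) of Lemma S1 give
$$\|\mu^d\mathsf K_t-\Gamma_tg_j\|_t\le C\big(z_j+j^{-3/4}|g_j|\big).$$
Hence exactly one of the following holds.

- $\|\mu^d\mathsf K_t\|_t=O(t^{-\alpha})$ for some $\alpha>0$. We call $d$ *negligible*.
- $\|(\log t)^{\lambda_k}\mu^d\mathsf K_t-\theta\,\Gamma_t\Phi_k\|_t\to0$ for some $k\le\deg d$ and $\theta\ne0$. We say that $d$ has *order* $k$ and *amplitude* $\theta$.

The case, the order and the amplitude can all be read from the polynomial $\langle\mu^d\mathsf K_t\rangle(u)$. This polynomial is the mean of $P_td$ under the product measure of density $u$.

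We now construct, by induction, functions $e_k\in\mathcal V$ of degree $k$, order $k$ and amplitude $1$. Suppose $e_2,\dots,e_{n-1}$ are given, and let $\deg d\le n$. If $d$ has order $k<n$ and amplitude $\theta$, then $d-\theta e_k$ is negligible or has higher order. Repeating this step, we reach a function that is negligible or has order $n$. Let $\Theta_n(d)$ be its amplitude, or $0$ if it is negligible.

The subtractions do not change the coefficient of $u^n$ in $\langle\mu^d\mathsf K_t\rangle$, which is $\sum_{|A|=n}\hat d(A)\Pi_t(A)$. Therefore
$$\Theta_n(d)\cdot(\text{leading coefficient of }\Phi_n)=\sum_{|A|=n}\hat d(A)\,h(A)\qquad\text{if }\deg d\le n.\tag{S6}$$
The right side is positive for $d=\prod_{x\in A}\eta(x)-\eta(0)$ with $|A|=n$. Normalizing the function obtained from this $d$ gives $e_n$.

Write $\bar d(\eta)=d(1-\eta)$. Replacing $e_n$ by $\frac12(e_n+(-1)^n\bar e_n)$ changes neither its order nor its amplitude, so we may assume $\bar e_n=(-1)^ne_n$.

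Every $d\in\mathcal V$ now has a unique decomposition
$$d=\sum_{k\le\deg d}\Theta_k(d)\,e_k+d',\qquad d'\text{ negligible},$$
and both $\Theta_k(d)$ and $d'$ are linear in $d$. Functions that depend only on $\Lambda$ form a finite-dimensional space, so on that space $\|\mu^{d'}\mathsf K_t\|_t\le Ct^{-\alpha}\|d\|_\infty$. Consequently the measure
$$\nu=\mu^d\mathsf K_t-\sum_k\Theta_k(d)(\log t)^{-\lambda_k}\,\Gamma_t\Phi_k$$
has total variation at most the right side of (3). The left side of (3) is $|\nu[\eta]|$. ∎

The proof gives four further facts.

- **(P1)** The left side of (3) is at most $\sum_y\omega(y)\eta(y)$, where $\omega\ge0$ does not depend on $\eta$ and has mass at most the right side of (3). Take for $\omega$ the first marginal of $|\nu|$.
- **(P2)** Each $\Theta_k$ is invariant under translations.
- **(P3)** $\Theta_k(\bar d)=(-1)^k\Theta_k(d)$.
- **(P4)** $\Theta_2(d)\ge0$ if $d\ge0$.

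## S2 The macroscopic equation

### S2.1 Comparison with the voter model

Let $\bar\psi$ bound the $|\psi_e|$. Draw arrows from $x+e$ to $x$ at rate $p(e)(1+w\bar\psi)$, with independent marks uniform on $[0,1+w\bar\psi]$. The process copies along an arrow if its mark is at most $1+w\psi_e$. The voter model copies if the mark is at most $1$. Call an arrow *exceptional* if its mark exceeds $1-w\bar\psi$, and *ordinary* otherwise.

We compare the two processes over short times, as in [9]. Trace the sites of $\Lambda$ backward from time $s$ along ordinary arrows. An exceptional arrow points to one of these paths with probability at most $Cws$. If none does, the two processes agree on $\Lambda$. So for $\varphi$ depending only on $\Lambda$,
$$|\mathbb E\varphi(\eta_s)-P_s\varphi(\eta_0)|\le Cws\,\|\varphi\|_\infty.\tag{S7}$$

Let $d_x(\eta)=d(\eta(x+\cdot))$, and let $\mathcal F_s$ be the filtration generated by the initial state and the arrows. Note that $\log\tau\sim L$ and $w^2N\tau\le L^{-38\kappa}$. Combining (S7), Theorem 1, (P1) and (H), we get for $s\ge\tau$
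$$\Big|wN\,\mathbb E[d_x(\eta_s)\mid\mathcal F_{s-\tau}]-f(\rho_{s-\tau}(x))\Big|\le\sum_y\omega(y)\,\eta_{s-\tau}(x+y)+CL^{-38\kappa},\tag{S8}$$
where $\omega\ge0$ is deterministic and has mass $o(1)$. Here the error made in replacing the coefficients by their limits $\gamma_k$ is at most $o(1)\rho_{s-\tau}(x)$, and it has been absorbed into $\omega$.

### S2.2 Proof of Theorem 2

For $t\le JN$, Duhamel's formula gives
$$\rho_t(x)=p_t\rho_0(x)+w\int_0^t\sum_yp_{\tau+t-s}(x-y)\,d_y(\eta_s)\,ds+\mathcal M_t .$$
Here $(\mathcal M_s)_{s\le t}$ is a martingale with jumps at most $C/\tau$. Its predictable variation is
$$\mathcal Q_s=\int_0^s\sum_yp_{\tau+t-r}(x-y)^2\,\mathsf c_y(\eta_r)\,dr,$$
where $\mathsf c_y$ is the flip rate at $y$.

*The noise.* The rate $\mathsf c_y$ is bounded, and it vanishes unless $y$ disagrees with a neighbor. By (S7) and (S1), $\mathbb E[\mathsf c_y(\eta_r)\mid\mathcal F_{r-\sqrt\tau}]\le C/L$. Since $\sum_yp_r(y)^2\le C/r$, for all $s\le t$ we have
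$$\mathbb E[\mathcal Q_t-\mathcal Q_s\mid\mathcal F_s]\le\frac C{\sqrt\tau}+\frac CL\log\Big(1+\frac{JN}\tau\Big)\le\frac{C\log L}L.$$
Iterating this bound gives $\mathbb E\mathcal Q_t^m\le m!\,(C\log L/L)^m$. Hence
$$\mathbb P(\mathcal Q_t>L^{-1/2})\le2\exp\big(-L^{1/2}/(C\log L)\big).$$
The Bernstein inequality for martingales with bounded jumps [16] states that
$$\mathbb P(|\mathcal M_t|\ge\varepsilon,\ \mathcal Q_t\le v)\le2\exp\big(-\varepsilon^2/(2v+2C\varepsilon/\tau)\big).$$
We apply it with $v=L^{-1/2}$.

*The drift.* The times $s\le\tau$ contribute $O(w\tau)=o(1)$. For later times, replace $d_y(\eta_s)$ by its conditional mean given $\mathcal F_{s-\tau}$.

Split the resulting error into integrals over the intervals $[i\tau,(i+1)\tau]$. Each is at most $Cw\tau$ in absolute value and has mean zero given $\mathcal F_{(i-1)\tau}$. Apply Azuma's inequality separately to even and odd $i$. The total error exceeds $\varepsilon$ with probability at most $4\exp(-\varepsilon^2/(Cw^2N\tau))$.

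Now use (S8) and shift the time variable by $\tau$. The quantity
$$\mathcal E_t(x)=\rho_t(x)-p_t\rho_0(x)-\frac1N\int_0^t\big(p_{t-s}f(\rho_s)\big)(x)\,ds$$
is bounded by a constant. By the estimates above, for each fixed $\varepsilon$ and small $w$,
$$\mathbb P(|\mathcal E_t(x)|>\varepsilon)\le e^{-L^{1/3}},$$
uniformly in $x$, $t\le JN$ and $\eta_0$.

*Stability.* Let $v_t$ solve the same integral equation with $\mathcal E=0$ and $v_0=\rho_0$. It takes values in $[0,1]$. With $m=L^{1/4}$ we have $\|\mathcal E_t(x)\|_m\le2\varepsilon$ for small $w$. The inequalities of Minkowski and Gronwall then give $\|\rho_t(x)-v_t(x)\|_m\le C\varepsilon$. By Markov's inequality,
$$\mathbb P\big(|\rho_t(x)-v_t(x)|>3C\varepsilon\big)\le e^{-L^{1/4}}.$$

By (S2), $\rho_t$ is Lipschitz in space with constant $C/\sqrt\tau$. By Gronwall's inequality, so is $v_t$. A union bound over a net of $O(L^{2J+40\kappa})$ points therefore controls all $|x|\le L^J\sqrt N$ at once, with failure probability at most $e^{-L^{1/5}}$.

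Finally, spread $p_{Ns}$ uniformly over cells of side $N^{-1/2}$. By the local central limit theorem, it converges in total variation to the kernel of $e^{s\mathcal D}$, uniformly for $s$ bounded away from zero. One more use of Gronwall's inequality shows that $v_{Nt}(x)-u(t,x/\sqrt N)\to0$, uniformly in $x$, $\eta_0$ and $t\in[1/J,J]$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## S3 Long-time behavior

Throughout this section the hypotheses of Theorem 3 hold, $\varepsilon$ is a sufficiently small constant, and $w$ is small.

### S3.1 Spreading and locality

**Lemma S4.** *There are $r_0,J>1$ with the following property. If a $[0,1]$-valued solution of $\partial_tu=\mathcal Du+f(u)$ satisfies $|u(0,\cdot)-u^*|\le\varepsilon$ on $B_{r_0}$, then $|u(t,\cdot)-u^*|\le\varepsilon/2$ on $B_{3r_0}$ for all $t\ge J$.*

*Proof.* The argument is that of Aronson and Weinberger [17]. By symmetry it suffices to prove the lower bound when $u^*>0$. Choose coordinates in which $\mathcal D$ is the Laplacian, and set $\theta=u^*-\varepsilon$. Since $f$ is a polynomial and $u^*$ is the unique maximizer, $f>0$ on $[\theta,u^*)$ and $F<F(\theta)$ on $[0,\theta)$.

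Solve $\varphi''+\beta\varphi'+f(\varphi)=0$ with $\varphi(0)=\theta$ and $\varphi'(0)=0$. For $\beta=0$ we have $\varphi'^2/2=F(\theta)-F(\varphi)$, so $\varphi$ decreases and reaches $0$ at a finite point, with nonzero slope. The same holds for some small $\beta>0$.

Extend $\varphi$ by $\theta$ on the left and by $0$ on the right. Then $\varphi(|y|_2-2/\beta-\beta t/2)$ is a compactly supported subsolution. If $r_0$ is large, it lies below $u$, so $u\ge\theta$ on a linearly growing ball. The spatially constant solution started from $\theta$ tends to $u^*$. Comparison with it over a fixed time, far inside the ball, finishes the proof. ∎

Let $\ell=\lceil r_0\sqrt N\rceil$. Call $x$ *good* at time $t$ if $|\rho_t-u^*|\le\varepsilon$ on $x+B_\ell$. By Theorem 2 and Lemma S4, if $x$ is good at time $0$ and $t\in[JN,2JN]$, then
$$\mathbb P\big(|\rho_t-u^*|\le2\varepsilon/3\text{ on }x+B_{2\ell}\big)\ge1-e^{-L^{1/5}}.\tag{S9}$$

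**Lemma S5.** *There is $C_1$ with the following property. Let $t\le N^2$ and $r\ge C_1(wt+L)\sqrt N$. There is an event of probability at least $1-e^{-L}$, depending only on the arrows into $B_{2r}$ during $[0,t]$, on which the trajectory in $B_r$ up to time $t$ is determined by these arrows and by $\eta_0$ on $B_{2r}$.*

*Proof.* Let $I_s=1$ outside $B_{2r}$ at all times, and let $I_0=0$ inside. Inside the box, an ordinary arrow copies the value of $I$, and an exceptional arrow into $x$ sets $I(x)=\max_{x+\Lambda}I$. Strategies at sites with $I=0$ are determined by the stated data.

Let $\chi(x)=\exp(-\sqrt{1+|x|_2^2/N})$ and $Z_s=\sum_x\chi(x)I_s(x)$. We have $|p\chi-\chi|\le C\chi/N$ and $1/N\le w$. Summation by parts bounds the drift of $Z_s$ by $CwZ_s+Z_0$, and $Z_0\le CNe^{-1.9r/\sqrt N}$.

When $I$ first equals $1$ somewhere in $B_r$, we have $Z_s\ge e^{-1-1.5r/\sqrt N}$. By optional stopping, this happens by time $t$ with probability at most $C(1+t)N\exp(Cwt-0.4r/\sqrt N)$. Since $N\le e^{2L}$, this is at most $e^{-L}$ if $C_1$ is large. ∎

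### S3.2 A hierarchy of errors

The range of dependence in Lemma S5 diverges on the scale $\sqrt N$. We therefore use a hierarchical argument in the style of Gács [18]. Put
$$R=\lceil L^{\kappa+1}\rceil,\qquad K=2R,\qquad K'=20K.$$

We will use two space-time grids $(z\ell_0,nt_0)$, with $z\in\mathbb Z^2$ and $n\ge0$. For both, Lemma S5 applies with $r=R\ell_0/5$ and $t=t_0$. Each grid comes with a rule: if $(z,n)$ is good, then a certain outcome occurs in $z\ell_0+B_r$ during the next time step.

Call $(z,n)$ an *error of level 0* if the event of Lemma S5 fails there, or if the rule is violated there. In both applications this has conditional probability at most $\beta_0=R^{-7}$ given the past.

Call two grid points *separated* if their times differ or their distance is at least $R$. Given the past, errors at separated points of the same time depend on disjoint sets of arrows. So any $m$ pairwise separated points are all errors with probability at most $\beta_0^m$.

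Define recursively $(Z,m)$ to be an *error of level $k+1$* if the region
$$\mathcal R(Z,m)=\{(z,n):|z-KZ|\le4K,\ K'm\le n<K'(m+1)\}$$
contains two separated errors of level $k$. This region has $V\le CR^3$ points, and separated points have mutually separated regions. By induction, the product bound holds at level $k$ with a constant $\beta_k$, where $\beta_{k+1}=V^2\beta_k^2$. Thus
$$\sum_{k\ge0}V^2\beta_k=\sum_{k\ge0}(V^2\beta_0)^{2^k}\to0\qquad(w\to0).\tag{S10}$$

If $(Z,m)$ is not an error, then all errors of level $k$ in its region occur in a single time step and have mutual distances less than $R$. We call this the *faulty step*.

### S3.3 Proof of Theorem 3(a)

Take $\ell_0=\ell$ and $t_0=JN$, with "good" as in Section S3.1. The outcome is that the local density, computed from the sites of $z\ell+B_r$ alone, is within $5\varepsilon/6$ of $u^*$ on $z\ell+B_{2\ell}$ at the next time. The omitted sites contribute $o(1)$, so (S9) gives the required error bound. At level $0$ we obtain the rule

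> $(*)$ If $(z,n)$ is good and is not an error, then $(z',n+1)$ is good whenever $|z'-z|\le1$.

Call $(Z,m)$ good at level $k+1$ if, at time $K'm$, the square $|z-KZ|\le K$ contains two good points of level $k$ at distance at least $R$.

We check that $(*)$ passes from level $k$ to level $k+1$. Without errors, one good point fills the square $|z-KZ|\le4K$ in $8K$ steps. At least one of the two initial good points survives the faulty step. If $8K$ steps remain after that step, the square is filled. Otherwise it was already filled before that step, and all its points outside a set of diameter less than $R$ remain good. In both cases the nine points $(Z',m+1)$ with $|Z'-Z|\le1$ are good.

Some finite pattern makes a site good whatever lies outside it. For example, a typical sample of density $u^*$ on $B_{2\ell}$ does so. Hence almost surely some $(z_0,0)$ is good. We condition on $\eta_0$.

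Let $z_k$ be $z_0/K^k$ with coordinates rounded toward zero. For a target time $n$, let $n_k=\lfloor n/K'^k\rfloor$. By (S10), with probability $1-o(1)$ uniformly in $z_0$ and $n$, the following regions contain no error of level $k$, for every $k$:
$$\mathcal R(z_{k+1},m)\quad(0\le m\le K'),\qquad\mathcal R(0,n_{k+1}-1),\qquad\mathcal R(0,n_{k+1}).$$
Regions with negative times are ignored. We work on this event.

*Going up.* Suppose $(z_k,0)$ or $(z_k,1)$ is good at level $k$. Then the whole square $|z-Kz_{k+1}|\le4K$ is good at all times from $K'-1$ to $K'^2$. In particular $(z_{k+1},1)$ is good at level $k+1$. By induction this holds for every $k$.

For large $n$, choose $k\ge1$ with $K'\le n_k<K'^2$. Then $z_{k+1}=0$, so $(0,n_k-1)$ is good at level $k$.

*Going down.* If $(0,n_{j+1}-1)$ is good at level $j+1$, the absence of errors makes both $(0,n_j-1)$ and $(0,n_j)$ good at level $j$. Descending to level $0$, we find that $(0,n)$ is good.

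So the origin is good at time $nJN$ with probability $1-o(1)$, for all $n$ larger than a number that depends on $z_0$. One more application of (S9) covers the intermediate times. Fatou's lemma removes the conditioning. ∎

### S3.4 Extinction of a sparse population

By the symmetry between the two strategies, assume $u^*=0$ and $f'(0)<0$. Choose $\gamma>0$ and $\varepsilon$ so that $f(u)\le-\gamma u$ on $[0,\varepsilon]$. Call a set *empty* if it holds no cooperator.

**Lemma S6.** *If $\rho_0\le\varepsilon$ on $B_{2L^{\kappa+2}\sqrt N}$, then $B_{\sqrt N}$ is empty throughout $[LN,2LN]$ with probability at least $1-CL^{8-35\kappa}$.*

*Proof.* By Lemma S5 we may delete all cooperators outside $B_{L^{\kappa+2}\sqrt N}$. Then $\rho_0\le\varepsilon$ everywhere. It suffices to show that this finite population is extinct at time $LN$ with the stated probability.

*Decay of the mean.* Iterating (S9) at a fixed site gives $\mathbb P(\rho_t(x)>\varepsilon)\le Le^{-L^{1/5}}$ for $JN\le t\le LN$.

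Let $m_t(x)=\mathbb E\eta_t(x)$. By (S7), $\mathbb E\rho_{t-\tau}(x)=m_t(x)+O(w\tau)$. So for $t_1=(J+1)N\le t\le LN$, (S8) gives
$$\partial_tm_t\le pm_t-m_t+\frac1N\Big(-\gamma m_t+\frac\gamma4\sup_ym_{t-\tau}(y)+\zeta\Big),\qquad\zeta=CL^{-38\kappa}.$$
The function $e^{-\gamma(t-t_1)/2N}+2\zeta/\gamma$ is a supersolution, and it exceeds $1$ on $[t_1-\tau,t_1]$. Comparison on successive intervals of length $\tau$ gives $\sup_xm_{t_2}(x)\le CL^{-38\kappa}$ at time $t_2=LN-1/w$.

With $\chi$ as in Lemma S5, the sum $\sum_xm_t(x)/\chi(x)$ grows at exponential rate at most $Cw$. At time $t_2$ it is therefore at most $\exp(CL^{\kappa+2})$. Hence the expected number of cooperators outside $B_{L^{\kappa+3}\sqrt N}$ is at most $1$, and
$$\sum_xm_{t_2}(x)\le CN\,L^{6-36\kappa}.\tag{S11}$$

*The last cooperators.* The process is dominated by the additive process in which ordinary arrows copy and exceptional arrows transmit only cooperation. Let $s(t)$ be the probability that this process survives to time $t$ from one site. It is nonincreasing in $t$. By duality, $s(t)$ is also the density of a system of coalescing walks that branch at rate $O(w)$, started from every site. We claim that $s(1/w)\le wL^2$, and we use the pairing argument of Bramson and Griffeath [19].

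Suppose $s=s(t)\ge wL^2$. Tile the plane by squares of side $\lceil2/\sqrt s\rceil$ and pair the particles within each square. The unpaired particles have density at most $s/4$.

During a further time $1/s$, each particle has on average at most $e^{Cw/s}\le1+CL^{-2}$ descendants. Each pair coalesces with probability at least $1/(CL)$. Indeed, two independent walks at that distance spend expected time at least $1/C$ together, while $\mathcal G(1/s)\le CL$. Therefore
$$s(t+1/s)\le\Big(1-\frac1{CL}\Big)s.$$
Iterating, the density falls below $wL^2$ in total time at most $CL/(wL^2)\le1/w$. This proves the claim.

By additivity and (S11), the population survives to time $LN$ with probability at most $wL^2\cdot CNL^{6-36\kappa}\le CL^{8-35\kappa}$. ∎

### S3.5 Proof of Theorem 3(b)

Take $\ell_0=\lceil L^{\kappa+3}\sqrt N\rceil$ and $t_0=JN\lceil4\ell_0/\ell\rceil$. At level $k$, measure lengths in units of $K^k\ell_0$ and times in units of $K'^kt_0$. Call $(z,n)$ good if $z+B_2$ is empty at time $n$. The rule is

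> $(**)$ If $(z,n)$ is good and is not an error, then $z+B_1$ is empty throughout $[n,n+1]$, and $z+B_3$ is empty at time $n+1$.

*Level 0.* We must bound the probability of a violation, and we use the original units. Suppose $B_{2\ell_0}$ is empty at time $0$. By Lemma S5, $B_{\ell_0}$ stays empty until time $2LN$, except with probability $e^{-L}$.

Apply (S9) repeatedly on the grid $\ell\mathbb Z^2$. Outside an event whose probability is smaller than every negative power of $L$, at each time $nJN\le t_0$ we have
$$\rho\le\varepsilon\quad\text{on the box of radius }\min(1.4\ell_0+n\ell,\ 4\ell_0).$$

Now apply Lemma S6 from each of these times, at every point of a grid of mesh $\lfloor\sqrt N\rfloor$ in $B_{4\ell_0}$ where its hypothesis holds. This takes at most $CL^{3\kappa+9}$ applications. If they all succeed, $B_{\ell_0}$ is empty throughout $[LN,t_0]$ and $B_{3\ell_0}$ is empty at time $t_0$. The total failure probability is at most $CL^{17-32\kappa}=o(R^{-7})$, as required.

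*From level $k$ to level $k+1$.* Let $(Z,m)$ be good and not an error. In the units of level $k$, all points within distance $a=2K-2$ of $KZ$ are initially good. A step without errors keeps the box of radius $a$ empty and increases $a$ by one, up to $4K$.

At the faulty step, some ring $|z-KZ|=a'$ with $a-R\le a'\le a$ contains no error. By $(**)$, the annulus between radii $a'-1$ and $a'+1$ stays empty during this step. Strategies spread only by copying, so the region inside the annulus stays empty too. Hence $a$ decreases by at most $R+1$.

It follows that $a\ge K$ at all times, and that $a\ge4K-R-1\ge3K$ at the end. This is $(**)$ at level $k+1$.

*Conclusion.* Fix $k$. Almost surely the initial state contains an empty box of radius $2K^k\ell_0$. Condition on $\eta_0$ and center the grid on this box. With probability at least $1-\sum_{j\ge k}V\beta_j$, the region $\mathcal R(0,0)$ contains no error of level $j$, for every $j\ge k$.

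On this event, induction with $(**)$ shows that $(0,1)$ is good at every level $j\ge k$. It also shows that the box of radius $K^j\ell_0$ is empty throughout $[K'^jt_0,K'^{j+1}t_0]$. So every site is eventually empty forever. By (S10), the probability of the event tends to one as $k\to\infty$. ∎

## S4 Games

By (2), (P2) and the symmetry of $p$, we have $\Theta_k(d)=\Theta_k(d^\circ)+O(w^2)$, where
$$d^\circ=\sum_ep(e)\,[\eta(0)-\eta(e)]\,\pi_0.\tag{S12}$$
The term $O(w^2)$ does not affect (H). The function $d^\circ$ is linear in the payoffs.

### S4.1 Proof of Theorem 4

(a) For arity at most $n$ we have $\deg d^\circ\le n+1$, so $f$ lies in the span of $\Phi_2,\dots,\Phi_{n+1}$. This span is the stated space of polynomials.

For the converse, we choose one game for each $j=1,\dots,n$. For $j=1$, take a pairwise game that pays $1$ to a cooperator whatever its partner does. For $j\ge2$, take a set of $j$ sites and pay $1$ to its members when all of them cooperate. All other payoffs are zero.

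In each case $d^\circ$ has degree exactly $j+1$, because some translate of the set contains $0$ and omits a neighbor of $0$. All its nonzero coefficients of that degree are negative. By (S6), $\Theta_{j+1}(d^\circ)\ne0$, while the higher functionals vanish.

The map from linear combinations of these $n$ games to $(\Theta_2,\dots,\Theta_{n+1})$ is therefore triangular and invertible. Given the $\gamma_k$, choose the combination with $\Theta_k(d^\circ)=\gamma_kL^{\lambda_k-\lambda_{n+1}}$, and set $wN=L^{\lambda_{n+1}}$. The payoffs are bounded and (H) holds.

(b) Let $k$ be the first index with $\Theta_k(d^\circ)\neq0$; if there is none, then $f\equiv0$. By (H), $wNL^{-\lambda_k}$ is bounded, so $\gamma_j=0$ for $j\ne k$. Moreover $\Theta_2(d^\circ)$ is a linear function of the payoffs. It is not identically zero, since by (S6) it is nonzero for a constant reward to cooperators.

(c) If both points maximize $F$, then $f(u_1)=0$, and Rolle's theorem gives another zero of $f$ in $(0,u_1)$. Together with $0$ and $1$ this makes four zeros. A nonzero polynomial of degree at most three cannot have four zeros. ∎

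### S4.2 Proof of Proposition 5

Let $\sigma_x=2\eta(x)-1$. Let $m$ be the average of $\sigma_x$ over the six neighbors of $0$, and let $Q$ be the average of $\sigma_z\sigma_{z'}$ over the six triangles $\{0,z,z'\}$. Expanding the payoffs in spins gives
$$\pi_0=\alpha_0+\alpha_1m+\alpha_2Q-\frac b4\,\sigma_0+\frac{1-S-T}4\,\sigma_0m+\frac{c\delta}8\,\sigma_0(1-Q),$$
with constants $\alpha_i$ whose values are not needed. By (S12), $d^\circ=\frac12(\sigma_0-m)\pi_0$.

*The first three terms contribute nothing.* For $\sigma_0-m$ this is (P2).

For $(\sigma_0-m)m$, formula (S6) involves $h(0,z)-\sum_xp(x)h(x,z)$. This vanishes by (S5), because the two points contribute equally to that identity.

The function $(\sigma_0-m)Q$ is odd and has degree three. By (P3), only $\Theta_3$ can be nonzero, and by (S6) it involves $h(0,z,z')-\sum_xp(x)h(x,z,z')$. This vanishes by (S5) and the rotational symmetry of the triangle.

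*The remaining terms.* Let $h_2=h(0,x)$ for a neighbor $x$ of $0$. Let $h_3$ be the average of $h(0,x,z)$ over two independent neighbors. Let $h_4$ be the average of $h(0,x,z,z')$ over a neighbor $x$ and an independent triangle $\{0,z,z'\}$. As before, $h=0$ when points coincide. All three constants are positive.

The leading coefficients of $\Phi_2,\Phi_3,\Phi_4$ are $-1,-2,-5$. So (S6) and (P3) give the following values.

| function | $\Theta_2$ | $\Theta_3$ | $\Theta_4$ |
|---|---|---|---|
| $(\sigma_0-m)\sigma_0$ | $4h_2$ | $0$ | $0$ |
| $(\sigma_0-m)\sigma_0m$ | $0$ | $4h_3$ | $0$ |
| $(\sigma_0-m)\sigma_0(1-Q)$ | $8qh_2$ | $0$ | $-16h_4/5$ |

The entry $8qh_2$ is the definition of $q$. The formulas of the proposition follow by linearity.

*Bounds on $q$.* Let $\xi=(1-\sigma_0m)/2$ be the fraction of neighbors that disagree with the origin. Let $\zeta=(1-Q)/2$ be the fraction of discordant edges on the surrounding hexagon. Then $q=\Theta_2(\xi\zeta)/\Theta_2(\xi)$, which is at most $1$ by (P4).

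We showed above that $\Theta_2$ vanishes on $(\sigma_0-m)m=2\xi(1-2\xi)$. Hence $\Theta_2(\xi(1-\xi))=\frac12\Theta_2(\xi)$. If $0<\xi<1$, then $\zeta\ge\frac13$ and $1-\xi\le\frac56$. So $\xi\zeta\ge\frac25\,\xi(1-\xi)$ in every configuration, and (P4) gives $q\ge\frac15$. ∎

### S4.3 Proofs of Theorem 6 and Corollary 7

*Theorem 6.* By Proposition 5, (H) holds with $\kappa=7$ and $(\gamma_2,\gamma_3,\gamma_4)=(X,Y,-\frac15)$. This gives (5). The bracket in (5) is the concave function
$$\big(X-\tfrac15-Y\big)+(2Y+1)u-u^2 .$$
For $u>0$, $F(u)$ is strictly increasing in $X$. Let $X_c$ be the largest $X$ for which $F\le0$ on $[0,1]$.

For $X<X_c$, the unique maximizer is $0$ and $f'(0)<0$. For $X>X_c$, the set where $f>0$ is an interval, and its right endpoint is the unique maximizer. Theorem 3 applies in both cases.

If $Y\le-\frac12$, the bracket decreases in $u$, which gives (i). If $Y>-\frac12$, then $F$ is positive just to the right of $0$ when $X=Y+\frac15$. So $X_c<Y+\frac15$, and $u^*$ stays away from $0$ as $X\downarrow X_c$.

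To see where the jump lands, note that $F(1)=X/6$ and that
$$F(u)=\tfrac1{10}\,u^2(1-u)^2(2u-1-5Y)\qquad\text{at }X=0.$$
If $Y<\frac15$, then $X_c<0$, and the bracket is negative at $u=1$ for $X$ near $X_c$. This gives (ii). If $Y\ge\frac15$, then $X_c=0$, and the bracket is positive at $u=1$ for $X>0$. So $u^*=1$ and $f'(1)<0$, which gives (iii). ∎

*Corollary 7.* Here $b=\frac15$, $c=\frac65$ and $S+T=1$. If the statement failed, it would fail along a sequence $w\to0$ on which $X$ converges in $[-\infty,\infty]$.

If the limit is infinite, take $wN=L/|\Theta_2(d^\circ)|$. Then (H) holds with $f=\pm u(1-u)$, where the sign is that of $X$. Theorem 3(b) gives the stated behavior.

If the limit is finite, then $\delta\to\delta_*$, and Theorem 6 applies with $Y=0$. For $X\le-\frac1{20}$ the unique maximizer is $0$. For $X\ge\frac15$ it is $1$, and $f'(1)=\frac15-X$. In between, the local maxima of $F$ are $0$ and $u_+=\frac12(1+\sqrt{4X+1/5})$. Substituting $X=\frac15-u_+(1-u_+)$ gives
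$$F(u_+)=-\tfrac1{30}\,u_+^3\,(4u_+^2-10u_++5).$$
This changes sign at $u_+=(5-\sqrt5)/4$, which corresponds to $X=(33-15\sqrt5)/40$. Theorem 3 again gives the stated behavior along the sequence, a contradiction. ∎
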